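# Nonnegative splines of high degree and the piecewise Bernstein cone

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two cones of splines of degree $n$ and continuity $\mathcal C^{n-1}$: the cone of all nonnegative splines, and the polyhedral cone of splines whose pieces have nonnegative Bernstein coefficients. We ask how the gap between them depends on the degree. For a single polynomial it grows exponentially. We show that for evenly spaced knots on the line or the circle it tends to zero. For large $n$, adding to a bounded nonnegative spline a fixed nonnegative combination of its translates, of total weight $\pi^2/(16n)+O(n^{-3/2})$, always moves it into the polyhedral cone. The constant is optimal. Consequently, in density estimation with such periodic splines in $d$ variables, the linear constraints cost at most $(1+o(1))\,d\pi^2/(16n)$ in average log-likelihood, for every sample and every number of knots. For arbitrary knots we bound the gap in terms of the knot density, and prove that no knot sequence has an asymptotically smaller gap. On an interval with at least $n$ equal pieces, the free ends raise the gap to order $n$, up to logarithmic factors. Subdividing at $O(n\log n)$ points restores the order $1/n$.

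**Keywords:** splines, nonnegative polynomials, Bernstein polynomials, polyhedral cones, density estimation, exponential sums

## 1 Introduction

We consider the price of replacing nonnegativity of a spline by linear inequalities. Papp and Alizadeh (2012) compare three ways to keep a spline estimator nonnegative. One may require nonnegative B-spline coefficients, or nonnegative Bernstein coefficients on every piece, or exact nonnegativity, which leads to semidefinite programming (SDP). The three cones are nested (Papp, 2011). In their experiments the last two often give nearly the same estimators.

This raises a question: *where between the other two does the piecewise Bernstein cone lie, and how does its position change with the degree?* The degree matters because it determines the size of the semidefinite blocks.

One might expect the polyhedral cone to deteriorate, since both the Bernstein basis and the B-spline basis have exponentially growing condition numbers. We show that for evenly spaced knots the opposite happens away from the ends of the domain. The B-spline cone does deteriorate, but the piecewise Bernstein cone becomes exact in the limit. The reason is that a piece of a maximally smooth spline has $n+1$ Bernstein coefficients, yet can oscillate only about once.

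In Section 2 we define the gap between the cones and relate Bernstein coefficients to derivatives. Section 3 contains the main results, for evenly spaced knots, for arbitrary knots, and for free ends. Section 4 gives the consequences for estimation. The longer proofs are in the Appendices.

### 1.1 Past work and our contribution

Most comparisons of these cones fix the degree and refine the knots. De Boor and Daniel (1974) show that nonnegative B-spline coefficients may give only second order approximation. Papp and Alizadeh (2012) prove that the piecewise Bernstein cones are dense. Allen and Kirby (2021), for polynomials, and Arai and Kitahara (2026), for smoothing splines, measure the loss from Bernstein constraints numerically.

Condition numbers give bounds exponential in the degree (de Boor, 1976), and for a single polynomial the order $2^n$ is correct (Lyche, 1978). Nairn et al. (1999) bound the distance between a polynomial and its control polygon by second differences of the coefficients.

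Our starting point combines two classical ideas. Bernstein coefficients can be expanded in derivatives, as in the work of Lorentz that is developed by Holtz et al. (2011). Evenly spaced splines of high degree behave like bandlimited functions (Tikhomirov, 1960; Schoenberg, 1973). Degree-independent inverse inequalities, and their failure at free ends, appear in (Takacs and Takacs, 2016) and (Sande et al., 2019). We have not found these ideas applied to the cones above. Our contributions are the following.

**One correction for all nonnegative splines.** For evenly spaced knots without free ends and large $n$, a single positive convolution, asymptotically as close to the identity as possible, maps the semidefinite cone into the polyhedral one.

**Several variables.** The convolution extends to periodic tensor product splines. This gives a likelihood guarantee for linear constraints in a setting that the univariate SDP characterization does not cover.

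**Uneven knots.** We give upper and lower bounds on the gap for arbitrary knots. For $m$ uniformly random knots, the gap in the middle of the domain vanishes once the degree outgrows $\log^2m$.

**Free ends.** With at least $n$ equal pieces on an interval, the gap is $n^{1+o(1)}$. It neither vanishes nor grows exponentially.

## 2 Bernstein coefficients and the gap

### 2.1 The gap of a polyhedral cone

Let $\mathcal S(n,\mathbf a)$ be the space of splines of degree $n\ge3$ and continuity $\mathcal C^{n-1}$ with knots $a_0<\dots<a_m$. We also allow $\mathbf a=\mathbb Z$, meaning the bounded splines on $\mathbb R$ with integer knots. These include the periodic ones. The uniform norm is $\|\cdot\|$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

If $I=[\alpha,\alpha+h]$ lies in one piece, the Bernstein coefficients of $s$ on $I$ are defined by
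$$s(\alpha+hx)=\sum_{j=0}^n b_j^I(s)\binom nj x^j(1-x)^{n-j},\qquad 0\le x\le1 .$$
They are convex combinations of the coefficients of the B-splines that are active on the piece. Let $\mathcal P$ be the cone of nonnegative splines. Let $\mathcal B\subseteq\mathcal P$ be the cone of splines with nonnegative Bernstein coefficients on every piece.

**Definition 1.** The *gap on* $I$ is
$$\gamma_I=\sup\{-b_j^I(s):\ s\in\mathcal S(n,\mathbf a),\ 0\le s\le1,\ 0\le j\le n\}.$$
The *gap* $\gamma(n,\mathbf a)$ is the supremum of $\gamma_I$ over the pieces.

Thus $\gamma$ is the least number such that $s+\gamma\|s\|\in\mathcal B$ for all $s\in\mathcal P$. Such constant shifts also underlie the density proof of Papp and Alizadeh. Substituting $1-2s$ for $s$ gives
$$1+2\gamma_I=\sup\{|b_j^I(s)|:\ \|s\|\le1,\ 0\le j\le n\}. \tag{1}$$

### 2.2 Coefficients and derivatives

We use three known results.

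**Proposition 1** (de Boor 1976). *For any knots, the B-spline coefficients of a spline $s$ of degree $n$ are at most $C^n\|s\|$ in modulus. On an interval, the end knots are taken with multiplicity $n+1$. In particular, $|b_j^I(p)|\le C^n\max_I|p|$ for polynomials $p$ of degree at most $n$.*

**Proposition 2** (Sande et al. 2019, Thm. 4). *Let $u$ be smooth and periodic, and take a knot sequence of the same period with mesh size at most $1$. There is a periodic spline $s$ of degree $n$ with these knots such that, with $L^2$ norms over one period,*
$$\|(u-s)^{(k)}\|_2\le\pi^{k-n-1}\|u^{(n+1)}\|_2,\qquad 0\le k\le\lfloor n/2\rfloor .$$

**Proposition 3** (Newman 1976). *If $g$ is a linear combination of the functions $e^{-\lambda_it}$, with $\lambda_i>0$, then $\|g'\|\le11\|g\|\sum_i\lambda_i$ on $[0,\infty)$.*

By passing to a limit, Proposition 3 also holds for repeated exponents, counted with multiplicity.

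The next lemma shows that Bernstein coefficients are close to function values when the polynomial oscillates much less than $\sqrt n$ times.

**Lemma 1.** *Let $p$ have degree at most $n$, and put $t=j/n$ and $x_j=\alpha+th$. Suppose $h^k|p^{(k)}(x_j)|\le AK^k$ for $2\le k\le n$, and let $\theta=K^2/n$. Then*
$$|b_j^I(p)-p(x_j)|\le A(e^{C\theta}-1). \tag{2}$$
*If $\theta\le1$, then also*
$$\Big|b_j^I(p)-p(x_j)+\frac{t(1-t)}{2(n-1)}h^2p''(x_j)\Big|\le CA\,\frac{K^3+K^4}{n^2}. \tag{3}$$

*Proof.* Let $y_1,\dots,y_n$ consist of $j$ copies of $1-t$ and $n-j$ copies of $-t$. Let $\sigma_k$ be their elementary symmetric functions. The $j$th Bernstein coefficient of $(x-t)^k$ on $[0,1]$ is $\sigma_k/\binom nk$. Hence
$$b_j^I(p)=\sum_{k=0}^ne_kh^kp^{(k)}(x_j),\qquad e_k=\sigma_k\,(n-k)!/n!.$$
We have $\sum y_i=0$ and $\sum y_i^2=nt(1-t)$. Therefore $e_1=0$, $e_2=-t(1-t)/(2(n-1))$, and $|e_3|\le Cn^{-2}$, the last because $\sigma_3=\sum y_i^3/3$.

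The same two sums give $\prod|1+zy_i|\le e^{n|z|^2/8}$ for complex $z$. Cauchy's estimate on $|z|^2=4k/n$ yields $|\sigma_k|\le(en/4k)^{k/2}$. Since $n!/(n-k)!\ge(n/e)^k$, we get $|e_k|\le(6/nk)^{k/2}$. So the $k$th term is at most $A(6\theta/k)^{k/2}$. Summing over $k\ge2$ gives (2), and summing over $k\ge4$ gives (3). □

## 3 The piecewise Bernstein cone at high degree

### 3.1 Evenly spaced knots without free ends

Our main result is stronger than a bound on the gap. The correction it makes is linear, positive and translation invariant.

**Theorem 1.** *Let $\mathbf a=\mathbb Z$. For every sufficiently large $n$ there are weights $w_k\ge0$, $k\in\mathbb Z$, with*
$$\varepsilon_n:=\sum_kw_k=\frac{\pi^2}{16n}+O(n^{-3/2}),$$
*such that*
$$s+\sum_kw_k\,s(\cdot-k)\in\mathcal B\qquad\text{for every }s\in\mathcal P .$$
*Any nonnegative weights with this property have sum at least $(1-o(1))\pi^2/(16n)$. Moreover, $\gamma(n,\mathbb Z)=(1+o(1))\pi^2/(16n)$.*

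See Appendix A for the proof. Up to terms of total weight $O(n^{-3/2})$, the weights are $w_k=1/(4nk^2)$ for odd $k$ and $w_k=0$ for even $k$.

### 3.2 Knot point selection

For uneven knots, the relevant quantity is the length of a piece compared with the length occupied by about $n$ knots.

**Theorem 2.** *Let $I$ be an interval contained in one piece.*

*(a) Suppose that the $\Delta$-neighborhood of $I$ lies in the domain and has at most $n/2$ knots in its interior. Then*
$$\gamma_I\le\exp\big(Cn|I|^2/\Delta^2\big)-1 .$$

*(b) Suppose that every B-spline of the space has support of length at most $D$. Then*
$$\gamma_I\ge c\min\big(1,\,n|I|^2/D^2\big)-2^{-n}.$$

*(c) If $I$ is a longest piece, then $\gamma_I\ge(1-o(1))\pi^2/(16n)$ as $n\to\infty$, uniformly over all knot sequences.*

See Appendix B for the proof. By (c), no placement of the knots improves asymptotically on Theorem 1. Parts (a) and (b) match when the knots are placed at uniformly distributed data points.

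**Corollary 1.** *Let the $m-1$ interior knots be independent and uniform on $[0,1]$. Let $m\to\infty$ and $C\log m\le n\le m$, with $C$ sufficiently large. The largest gap among the pieces in $[1/4,3/4]$ tends to zero in probability if and only if $n/\log^2m\to\infty$.*

*Proof.* By Chernoff's bound and the usual estimates for uniform spacings, the following hold with probability tending to one:

- every interval of length $n/(4m)$ contains at most $n/2$ knots;
- every B-spline has support of length at most $3n/m$;
- the longest piece in $[1/4,3/4]$ has length between $(\log m)/(2m)$ and $2(\log m)/m$.

Apply Theorem 2 with $\Delta=n/(10m)$ and $D=3n/m$. □

### 3.3 Free ends

Near an endpoint of an interval, Theorem 2(a) gives no useful bound, and the behavior of the cone does change there.

**Theorem 3.** *Let $\mathbf a$ divide an interval into $m\ge n$ equal pieces. For all sufficiently large $n$,*
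$$c\,\frac n{\log^2n}\le\gamma(n,\mathbf a)\le C\,n\log n .$$

See Appendix C for the proof. The defect can be removed by imposing the Bernstein inequalities on shorter intervals near the ends. The spline space stays the same.

**Corollary 2.** *In the setting of Theorem 3, the pieces can be subdivided at $O(n\log n)$ points so that $\gamma_I\le C/n$ on every resulting interval.*

*Proof.* Let the pieces have length $1$. Add the points at distances $n^{-2}(1+1/n)^i$, $i\ge0$, from either end, up to distance $n$.

A resulting interval at distance $x\ge n^{-2}$ from the nearer end has length at most $\min(1,x/n)$. Apply Theorem 2(a) with $\Delta=\min(x,n/5)$.

On the two remaining intervals, of length $n^{-2}$, Markov's inequality for the end piece gives $|s^{(k)}|\le(2n^2)^k\|s\|$. Apply (2) with $K=2$. □

## 4 Consequences for estimation

### 4.1 Density estimation in one or more variables

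Consider tensor product splines in $d$ variables, with degree $n$, integer knots and period $m$ in each variable. Let $\mathcal P_d$ be the nonnegative ones. Let $\mathcal B_d$ be those with nonnegative tensor product Bernstein coefficients on every cell.

For a sample $X_1,\dots,X_N$ and a cone $\mathcal K$, let $\ell(\mathcal K)$ be the maximum of $N^{-1}\sum_i\log f(X_i)$ over the probability densities $f\in\mathcal K$ on the torus.

**Corollary 3.** *For all sufficiently large $n$, all $m$ and $d$, and every sample,*
$$0\le\ell(\mathcal P_d)-\ell(\mathcal B_d)\le d\log(1+\varepsilon_n).$$
*If $n$ and $m$ are even, there is a sample for which the difference is at least $d\,(\pi^2/(16n)-O(n^{-2}))$. On that sample, the cone generated by B-splines loses at least $d\,(\log2-o(1))$.*

*Proof.* Let $f\in\mathcal P_d$, and apply the map of Theorem 1 in the first variable. Each Bernstein coefficient in that variable becomes a nonnegative spline in the other variables. Repeating this for each variable gives $g\in\mathcal B_d$ with
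$$g\ge f,\qquad \int g=(1+\varepsilon_n)^d\int f.$$
Normalizing $g$ proves the upper bound.

For even $n$, let $E$ be the Euler spline: the multiple of $\sum_{l\ \rm odd}l^{-n-1}\sin l\pi x$, summed over $l>0$, with $E(1/2)=\|E\|=1$. It satisfies $|E^{(k)}|\le C\pi^k$ and $E''(1/2)=-\pi^2+O(3^{-n})$. By (3), its middle Bernstein coefficients on consecutive pieces are $\pm\beta$, where
$$\beta=1+\pi^2/(8n)+O(n^{-2}).$$

Take as the sample all points of the torus with coordinates in $1/2+2\mathbb Z$, and scale densities to have mean $1$. The density $\prod_i(1+E(x_i))$ equals $2^d$ on the sample.

By concavity, averaging over translations by $(2\mathbb Z)^d$ does not decrease the likelihood. So some optimal density in $\mathcal B_d$ has period $2$. The univariate splines of period $2$ are spanned by $1$ and $E$. This density is therefore $F(E(x_1),\dots,E(x_d))$, with $F$ multiaffine and $F(0)=1$. The Bernstein constraints imply $F\ge0$ at the vertices of $[-\beta,\beta]^d$. Multiaffine interpolation from these vertices gives $F(1,\dots,1)\le(1+1/\beta)^d$. The loss is thus at least
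$$d\log\frac{2}{1+1/\beta}=d\Big(\frac{\pi^2}{16n}+O(n^{-2})\Big).$$

For B-splines the same argument applies with $\beta$ replaced by the modulus $\beta'$ of the alternating B-spline coefficients of $E$. Poisson summation gives $\beta'\sim\frac12(\pi/2)^{n+1}$. □

The same $g$ satisfies $\|g-f\|_p\le((1+\varepsilon_n)^d-1)\|f\|_p$ for all $1\le p\le\infty$. Convolution also commutes with differentiation. So the weights for degree $n-1$ turn a bounded nondecreasing spline with integer knots into one whose derivative has nonnegative Bernstein coefficients.

### 4.2 An example

The two polyhedral cones separate already at small degrees. The table gives the constant that must be added to the nonnegative spline $(1+E)/2$ to make the indicated coefficients nonnegative. The entries are rounded values of $(\beta-1)/2$ and $(\beta'-1)/2$, computed from the Euler polynomials.

| degree $n$ | 2 | 4 | 6 | 8 |
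|---|---|---|---|---|
| middle Bernstein coefficients | 0.50 | 0.30 | 0.16 | 0.10 |
| B-spline coefficients | 0.50 | 1.90 | 5.40 | 14.06 |

## 5 Discussion

For evenly spaced knots without free ends, raising the degree makes the semidefinite constraints larger while the benefit of using them tends to zero. The piecewise Bernstein cone then recovers the optimal average log-likelihood up to $O(1/n)$ per variable, uniformly in the sample and the number of knots. The B-spline cone does not.

The results have limits. They concern maximal smoothness, and they are asymptotic in the degree, so they do not decide between the two methods for cubic splines. The bounds of Theorem 3 differ by a factor $\log^3n$. On an interval we have proved only the uniform estimate of Corollary 2, and no analogue of the likelihood bound of Corollary 3.

## A Proof of Theorem 1

Let $M$ be the centered B-spline of degree $n$, with Fourier transform $\hat M(\xi)=(2\sin(\xi/2)/\xi)^{n+1}$. It is a probability density of variance $(n+1)/12$. By Poisson summation, if $z$ runs over any translate of $\mathbb Z$, then
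$$\sum_zM(x-z)=1,\qquad \sum_z(x-z)^2M(x-z)=(n+1)/12.$$

Fix $s\in\mathcal P$. Write $s=\sum c_zM(\cdot-z)$, where $z\in(n+1)/2+\mathbb Z$ and the $c_z$ are bounded. Put
$$\kappa(y)=\frac1{1+y^2},\qquad\psi(y)=\frac1{1+y^2/n},\qquad s^*=\psi*s .$$
For sums over any translate of $\mathbb Z$ we have
$$s^*(y)\le2\Big(1+\frac{(x-y)^2}n\Big)s^*(x),\tag{4}$$
$$\sum_z\kappa(x-z)s^*(z)\le Cs^*(x),\qquad\sum_z\psi(x-z)s^*(z)\le C\sqrt n\,s^*(x).\tag{5}$$
It suffices to check these with $\psi$ in place of $s^*$. For (5), the case $|x|\le\sqrt n$ is immediate, and otherwise one splits the sums at $|z|=|x|/2$.

We repeatedly use the bound
$$2\pi|K(y)|\le\min\big(\|\hat K\|_1,\ y^{-2}\|\hat K''\|_1\big),\tag{6}$$
in which $\hat K''$ may be a finite measure. Define
$$Ts=\sum_{k\ \rm odd}\frac2{k^2}\,s(\cdot-k).$$
The weights of $T$ sum to $\pi^2/2$.

**Lemma 2.** *For large $n$ and all $x$,*
$$|s^{(k)}(x)|\le C^{k+1}s^*(x)\quad(0\le k\le n),\qquad s''(x)\le Ts(x)+\frac Cn\,s^*(x).$$

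*Proof.* We first bound the B-spline coefficients. Choose a smooth even $\chi$, supported in $|\xi|\le\pi+1/n$, with $\sum_l\chi(\xi+2\pi l)=1$ and $|\chi^{(i)}|\le Cn^i$ for $i\le2$. Let $\tilde M$ have Fourier transform $\chi/\hat M$. Then $\tilde M*M$ equals $1$ at $0$ and vanishes at the other integers, so $c_z=(\tilde M*s)(z)$. The function $\chi/\hat M$ and its first two derivatives are at most $Cn^2(\pi/2)^n$ in modulus. By (6) and $\kappa\le\psi$,
$$|c_z|\le Cn^2(\pi/2)^ns^*(z).\tag{7}$$
Since $|s^{(k)}(x)|\le2^k\max_{|z-x|\le n}|c_z|$, (4) and (7) prove the first claim for $k\ge n/2$.

Next we remove the high frequencies. Let $\delta=n^{-1/2}$. Choose a smooth even $\hat\varphi$ that equals $1$ for $|\xi|\le\pi+\delta$ and $0$ for $|\xi|\ge\pi+2\delta$, with $|\hat\varphi^{(i)}|\le C\delta^{-i}$ for $i\le2$. Then
$$r:=s-\varphi*s=\sum_zc_zR(\cdot-z),\qquad\hat R=(1-\hat\varphi)\hat M .$$
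Let $k\le n/2$. The function $\xi^k\hat R$ vanishes for $|\xi|\le\pi+\delta$. Elsewhere, it and its first two derivatives are at most $Cn^2|\xi|^k(2/|\xi|)^{n+1}$ in modulus. By (6),
$$|R^{(k)}|\le Cn^24^k\big(2/(\pi+\delta)\big)^n\kappa .$$
Combining this with (5) and (7),
$$|r^{(k)}|\le Cn^44^k(1+\delta/\pi)^{-n}s^*\le C4^kn^{-1}s^*.\tag{8}$$
Also by (6), $|\varphi^{(k)}(y)|\le C^{k+1}\min(1,\sqrt n/y^2)\le C^{k+1}\psi(y)$ after enlarging $C$. This proves the first claim for $k\le n/2$.

For the second claim, consider the operator
$$\mathcal Af=f''+\frac{\pi^2}3f+\sum_{k\ne0}\frac{2(-1)^k}{k^2}f(\cdot-k).$$
By the Fourier series of $\xi^2$ on $[-\pi,\pi]$, its multiplier is $\operatorname{dist}(\xi,2\pi\mathbb Z)^2-\xi^2$. Hence $\mathcal A\varphi$ has Fourier transform $-4\pi(|\xi|-\pi)_+\hat\varphi(\xi)$. This function has $L^1$ norm $O(\delta^2)$, and its second derivative has total variation $O(1)$. So (6) gives $|\mathcal A\varphi|\le C\psi/n$.

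By (5) and (8), $|\mathcal Ar|\le Cs^*/n$. Therefore $|\mathcal As|\le Cs^*/n$. Since $s\ge0$, we may discard the term $\pi^2s/3$ and the terms with even $k$, and the second claim follows. □

We now construct the weights. By translation it suffices to treat the piece $[0,1]$. Put $x=j/n$ and $\tau=1/(8(n-1))$. Lemmas 1 and 2 give, for every $f\in\mathcal P$,
$$b_j(f)\ge f(x)-\tau Tf(x)-Cn^{-2}f^*(x),\qquad b_j(f)\ge f(x)-Cn^{-1}f^*(x).\tag{9}$$
Apply the first inequality to $s$ and the second to $Ts$. By (5), $(Ts)^*\le Cs^*$. The terms $\tau Ts(x)$ cancel, and we obtain
$$b_j(s+\tau Ts)\ge-C_1n^{-2}s^*(x)$$
with an absolute constant $C_1$.

To absorb this error, let $Vs=\sum_{k\in\mathbb Z}(\psi*M)(k)\,s(\cdot-k)$. The weights of $V$ are positive and sum to $\int\psi=\pi\sqrt n$. The B-spline coefficients of $Vs$ are the numbers $s^*(z)$. By (4) and Jensen's inequality,
$$Vs(x)\ge s^*(x)\sum_z\frac{M(x-z)}{2(1+(x-z)^2/n)}\ge\frac{s^*(x)}3 .$$
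Inequality (4) for $\psi$ gives $\psi*M\le C\psi$, so $(Vs)^*\le C\sqrt n\,s^*$ by (5). The second inequality in (9) now yields $b_j(Vs)\ge s^*(x)/4$ for large $n$.

Hence $s+\tau Ts+4C_1n^{-2}Vs\in\mathcal B$. The added weights sum to $\tau\pi^2/2+O(n^{-3/2})$, as claimed.

Finally, suppose that nonnegative weights of sum $\varepsilon$ have the stated property. If $0\le s\le1$, every Bernstein coefficient of every integer translate of $s$ is at most $1+\gamma$. Thus $-b_j(s)\le\varepsilon(1+\gamma)$, and so $\gamma\le\varepsilon(1+\gamma)$. Here $\gamma$ is finite by Proposition 1. Together with Theorem 2(c), whose proof is independent of this appendix, this gives the last two assertions. □

## B Proof of Theorem 2

**Part (a).** If $|I|\ge\Delta/2$, the claim follows from Proposition 1. So assume $|I|<\Delta/2$. Let $\|s\|\le1$, fix $j$, and put $x=x_j$ and $q=\lceil n/2\rceil$.

Expand the restriction of $s$ to $[x-\Delta,x+\Delta]$ in the B-splines of that interval. Its coefficients are at most $C^n$ in modulus. Each differentiation takes differences of neighboring coefficients, multiplies by at most $n$, and divides by the support length of a B-spline of one degree lower.

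During the first $q$ differentiations these B-splines have more than $n/2$ knots, so their supports contain $x-\Delta$ or $x+\Delta$. Those that meet $[x-\Delta/2,x+\Delta/2]$ therefore have supports of length at least $\Delta/2$. On this smaller interval,
$$|s^{(q)}|\le C^n(4n/\Delta)^q .$$

Let $p$ be the Taylor polynomial of $s$ at $x$ of degree $q-1$. For an absolute constant $C_0\ge2$,
$$|s(y)-p(y)|\le(C_0|y-x|/\Delta)^q,\qquad|y-x|\le\Delta/2.\tag{10}$$
In particular $|p|\le2$ for $|y-x|\le\Delta/C_0$. A polynomial of degree at most $q$ that is bounded by $1$ on $[-1,1]$ has $k$th derivative at most $q^k$ at the origin, by V. Markov's coefficient inequality. Hence $|p^{(k)}(x)|\le2(C_0n/\Delta)^k$.

Put $\theta=n|I|^2/\Delta^2$. By (2), $|b_j^I(p)|\le1+2(e^{C\theta}-1)$. By (10) and Proposition 1, $|b_j^I(s-p)|\le\rho^q$ with $\rho=C|I|/\Delta$. Since $q\ge2$, we have $\rho^q\le e^{q\rho^2}-1$. Now (1) gives the claim.

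**Part (b).** Let $j=\lfloor n/2\rfloor$ and $u(y)=\cos\omega(y-x_j)$, where
$$\omega=\min\big(n/(4eD),\ c_0\sqrt n/|I|\big)$$
and $c_0$ is a small absolute constant. Let $p_x$ be the Taylor polynomial of $u$ at $x$ of degree $n$.

We use the quasi-interpolant of de Boor and Fix (1973). Let $t_i$ be the left end of the support of the $i$th B-spline. Define $s$ by giving it the same $i$th B-spline coefficient as $p_{t_i}$, for each $i$.

The $i$th coefficient of $(y-t_i)^k$ is an average of products of $k$ knot differences, so it is at most $D^k$. Therefore, for $x$ in the support, the $i$th coefficient of $s-p_x$ has modulus at most
$$\sum_{k=0}^n\frac{\omega^{n+1}D^{n+1-k}}{(n+1-k)!}\cdot\frac{D^k}{k!}\le\frac{(2\omega D)^{n+1}}{(n+1)!}\le2^{-n-1}.$$
It follows that $\|s\|\le1+2^{-n-1}$ and $|b_j^I(s-p_{x_j})|\le2^{-n-1}$.

Put $\theta=\omega^2|I|^2/n\le c_0^2$. Since $t(1-t)\ge2/9$, (3) gives
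$$b_j^I(p_{x_j})\ge1+\theta/9-C\theta^{3/2}\ge1+\theta/10 .$$
Now apply (1).

**Part (c).** Scale so that $|I|=1$, and fix a small $\delta>0$. Extend the knots to a periodic sequence of mesh size $1$ and period $P\ge2\pi/\delta$. If $\mathbf a=\mathbb Z$, take any such integer $P$.

Let $F$ be the Fejér kernel of period $P$ and degree $\lfloor\delta P/2\pi\rfloor$, normalized by $F(0)=1$. Choose $\omega\in(2\pi/P)\mathbb Z$ between $\pi-3\delta$ and $\pi-2\delta$. With $j=\lfloor n/2\rfloor$, put
$$u(y)=F(y-x_j)\cos\omega(y-x_j).$$
The frequencies of $u$ are at most $\pi-\delta$ in modulus. Moreover,
$$u(x_j)=\|u\|=1,\qquad u''(x_j)\le-\omega^2,\qquad\|u^{(k)}\|\le\pi^k,\qquad\|u\|_2^2\le2\pi/\delta .$$

Take $s$ from Proposition 2, and let $q=\lfloor n/2\rfloor$. The inequality $\|f\|\le\|f\|_2+\|f'\|_2$ gives
$$\|(u-s)^{(k)}\|\le C\delta^{-1/2}(1-\delta/\pi)^n\pi^k,\qquad k<q .$$
Let $p$ be the Taylor polynomial of $s$ at $x_j$ of degree $q-2$. For $n$ large in terms of $\delta$, Proposition 1 gives
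$$|b_j^I(s-p)|\le C^n\pi^q/(q-1)!=O(n^{-2}).$$
Applying (3) to $p$, we obtain $b_j^I(s)\ge1+\omega^2/(8n)-O(n^{-2})$, while $\|s\|\le1+O(n^{-2})$. All these bounds are independent of the knots. Use (1), and then let $\delta\to0$. □

## C Proof of Theorem 3

Let the pieces have length $1$. We write $b_k$ for the Bernstein coefficients on $[0,1]$. For $(1-\lambda x)^n$ they are $(1-\lambda)^k$.

### C.1 The upper bound

After restriction and possibly reflection, any given piece is the first of $q=\lceil n/2\rceil$ consecutive pieces. So let $|s|\le1$ on $[0,q]$, and extend $s$ by zero to the right. Then $s$ is a linear combination of the functions $(1-x/j)_+^n$, $1\le j<q$, and of the first $n+1$ derivatives in $\lambda$ (of orders $0,\dots,n$) of $(1-\lambda x)_+^n$ at $\lambda=1/q$.

**Passing to exponential sums.** We use the gamma average associated with the transform of Williamson (1956):
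$$g(t)=\frac1{n!}\int_0^\infty s(t/y)\,y^ne^{-y}\,dy .$$
It satisfies $|g|\le1$ on $[0,\infty)$. It sends $(1-\lambda x)_+^n$ to $e^{-\lambda t}$, and likewise for the derivatives in $\lambda$. Writing $\partial=d/dt$, we therefore have $b_k(s)=(1+\partial)^kg(0)$.

Put $G(t)=e^{-t/n}g(t)$. Its exponents $\mu$ are $1/j+1/n$ for $1\le j<q$, together with $1/q+1/n$ repeated $n+1$ times. Their sum $L$ is at most $C\log n$. Let
$$\Theta(u)=\prod_\mu\frac{u-\mu}{u+\mu}.$$
In this appendix hats denote Laplace transforms. On the imaginary axis $|\Theta|=1$. The functions $\hat G/\Theta$ and $\Psi=\widehat{G'}/\Theta$ are rational, have no poles in the closed left half-plane, and vanish at infinity.

**An $L^2$ bound.** We claim that
$$\|G'\|_{L^2(0,\infty)}\le C\log n .\tag{11}$$
Proposition 3 gives $|G'(t)|\le Ce^{-t/n}\log n$. This handles the ranges $t\le1$ and $t\ge n^2$.

Let $t\ge1$. On the imaginary axis $|\hat G|\le n$, so $|\hat G|\le n|\Theta|$ in the left half-plane. Put $\Omega=\sqrt{8L/t}$. For $u=-\xi\pm i\Omega$ with $\xi\ge0$,
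$$\log|\Theta(u)|=\frac12\sum_\mu\log\Big(1+\frac{4\mu\xi}{|u+\mu|^2}\Big)\le\frac{2L\xi}{\Omega^2}=\frac{\xi t}4 .$$
Invert the Laplace transform along the boundary of the half-strip $\operatorname{Re}u\le0$, $|\operatorname{Im}u|\le\Omega$. For complex $z$ with $|z-t|\le t/2$, this gives
$$|G(z)|\le Cn(\Omega+1/t)e^{\Omega t/2}\le e^H,\qquad H=C(\log n+\sqrt{Lt}).$$
On the real diameter of this disk $|G|\le1$. The two-constants theorem in each half-disk then gives $|G(z)|\le C$ for $|z-t|\le t/(2H)$. By Cauchy's estimate, $|G'(t)|\le CH/t$. Squaring and integrating over $[1,n^2]$ proves (11).

**Recovering the coefficients.** For $k\le n$, let
$$Q(u)=\big((1+1/n+u)^k-(1+1/n)^k\big)/u .$$
All poles $-\mu$ lie inside the circle $|1+u|=1$, so
$$b_k(s)=(1+1/n)^kG(0)+\frac1{2\pi i}\oint_{|1+u|=1}\Psi(u)\Theta(u)Q(u)\,du .\tag{12}$$

On this circle put $\rho=|u|$. Then $\operatorname{Re}u=-\rho^2/2$ and $|Q(u)|\le C\min(n,1/\rho)$. Also,
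$$\log\Big|\frac{u-\mu}{u+\mu}\Big|\le\frac{\mu\rho^2}{(1-\mu)\rho^2+\mu^2}.$$
The right side is bounded for $\mu=1+1/n$. For the other exponents it is at most $\min(\rho^2/\mu,\ \mu+4\mu^2)$. We sum these bounds in three groups:

- the indices $2\le j\le1/\rho$ contribute at most $1$;
- the indices $1/\rho<j<q$ contribute at most $\log^+(n\rho)+C$;
- the repeated exponent contributes at most $C$.

Hence $|\Theta|\le C\max(1,n\rho)$, and $|\Theta Q|\le Cn$ on the circle.

In the left half-plane, $|\Psi|^2$ is majorized by the Poisson integral of its boundary values. Its mean over the circle is therefore at most the value of that integral at $-1$. By Plancherel's theorem, this value is at most
$$\frac1\pi\int_{\mathbb R}|\Psi(i\omega)|^2d\omega=2\|G'\|_2^2 .$$
Now (11), (12) and the Cauchy–Schwarz inequality give $|b_k(s)|\le Cn\log n$. The upper bound follows from (1).

### C.2 The lower bound

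Put $J=\lfloor n/(20\log n)\rfloor$, $\eta=1/(2J)$ and $\lambda_j=1/j$. Define $\Theta$, $\Phi$ and real numbers $c_j$ by
$$\Theta(u)=\prod_{j=3}^J\frac{u+2\eta-\lambda_j}{u+\lambda_j},\qquad\Phi(u)=\frac{\Theta(u)}{(u+1)(u+1/2)}=\sum_{j=1}^J\frac{c_j}{u+\lambda_j}.$$
Note that $|\Theta|=1$ on the line $\operatorname{Re}u=-\eta$. Our spline is
$$s(x)=\sum_{j=1}^Jc_j(1-x/j)_+^n .$$

**The spline is bounded.** By continuity it suffices to treat nonintegers $0<x<J$. Put $\Omega=\sqrt{\eta/x}$. By the residue theorem,
$$s(x)=\frac1{2\pi i}\oint\Phi(u)(1+xu)^n\,du ,$$
taken around the triangle with vertices $-1/x$ and $-\eta\pm i\Omega$.

On the vertical side, $|1+xu|^2\le(1-\eta x)^2+\eta x\le1$ and $|\Theta|=1$. This side contributes $O(1)$.

On the other two sides, write $u=(1-v)(-\eta\pm i\Omega)-v/x$ with $0\le v<1$. Then
$$|1+xu|\le1-v,\qquad|u+\lambda_j|^2\ge(1-v)^2\eta/x,\qquad0\le-\eta-\operatorname{Re}u\le v/x .$$
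The squared modulus of the $j$th factor of $\Theta$ is
$$1+\frac{4(\lambda_j-\eta)(-\eta-\operatorname{Re}u)}{|u+\lambda_j|^2}\le1+\frac{8J\lambda_jv}{(1-v)^2}\le(1-v)^{-2-8J\lambda_j}.$$
Hence $|\Theta|\le(1-v)^{-5J\log n}\le(1-v)^{-n/4}$. Since $|du|\le(2/x)\,dv$, each of these sides contributes at most
$$\frac2\eta\int_0^1(1-v)^{3n/4-2}\,dv=O(1).$$
Thus $\|s\|\le C$.

**Some Bernstein coefficient is large.** For $k\ge0$ put $\beta_k=\sum_jc_j(1-\lambda_j)^k$. Then $\beta_k=b_k(s)$ for $k\le n$, and
$$\Phi(u)=\sum_{k\ge0}\beta_k(1+u)^{-k-1},\qquad|1+u|>1 .\tag{13}$$

Let $\delta=1/\log n$. At $u=-2-\delta$, the $j$th factor of $\Theta$ is at least $1+2(\lambda_j-\eta)/(2+\delta)$. Since $J\eta=1/2$ and $\delta\log J\le1$, it follows that
$$|\Phi(-2-\delta)|\ge cJ .$$

On the circle $|1+u|=1+\delta/2$ we have $|u+\lambda_j|\ge\delta/2$, and so $|\Phi|\le4\delta^{-2}\exp(4\log^2n)$. By Cauchy's estimate, the terms of (13) with $k>n$ contribute at most
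$$C\delta^{-3}\exp(4\log^2n-cn\delta)=o(1)$$
at $u=-2-\delta$. Therefore
$$cJ\le\delta^{-1}\max_{k\le n}|b_k(s)|+o(1).$$
Some coefficient thus has modulus at least $cn/\log^2n$, and (1) completes the proof. □
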